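\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf The limits of local proofs of lower bounds for smooth codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain gave an entropy proof that $2$-probe smooth codes with constant
smoothness and error $O(1/n^2)$ have length $m$ exponential in the message
length $n$. He hoped to extend it to constant error and to more probes.
His proof uses only the joint distributions of the message with three code
bits at a time. We study what can be deduced from the existence and
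consistency of such distributions for $k\ge3$ code bits at a time.

For two probes, constant smoothness $c\ge2$ and error $0<\epsilon\le1/3$,
the best bound that can be deduced is
\[
\log m=\Theta\big(s\log(2n/s)\big),\qquad s=\min\{n,(\log k)/\epsilon\},
\]
provided that $k$ is fixed, or $\epsilon$ is fixed, or
$s\le n^{1-\Omega(1)}$. So three bits at a time give an exponential bound
exactly when $\epsilon=O(1/n)$. At constant error, $2^{\Omega(n)}$ bits at
a time are necessary and sufficient. For three probes such arguments cannot
go beyond $m=O(kn^2\log n)$, even at zero error, and for fixed $k$ they do
give $m=\Omega(n^{2-O(1/\log k)})$ at error $1/3$.
\end{abstract}

\section{Introduction}
We write bits as $\pm1$ and relax the smooth codes of Katz and
Trevisan~\cite{KT} as follows.

\begin{definition}\label{def:local}
A {\em $k$-local family} $(Y_v)_{v\in V}$ consists of a probability
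distribution on $\{\pm1\}^S$ for each $S\subseteq V$ with $|S|\le k$, such
that for $S\subseteq S'$ the distribution for $S$ is the marginal of the
one for $S'$.

For $k\ge q$, a {\em $k$-local $(q,c,\epsilon)$ smooth code} of length $m$
assigns a $k$-local family $(Y_j)_{j\in[m]}$ to each message
$x\in\{\pm1\}^n$. It has a randomized decoder which, given $i\in[n]$,
\begin{enumerate}
\item probes at most $q$ positions, non-adaptively;
\item probes each fixed position with probability at most $c/m$;
\item outputs $x_i$ with probability at least $1-\epsilon$, for every $x$.
\end{enumerate}
\end{definition}

\noindent{\bf Remark:} An ordinary smooth code, even with a randomized
encoder, is $k$-local for every $k$. Call a lower bound proof
{\em $k$-local} if it is valid for all $k$-local codes. Such a proof may
reason in any way about the decoder. It may also combine any number of
information inequalities, Shannon-type or not, each involving the whole
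message and at most $k$ code bits. It may not use the entropy of the entire
codeword, the positive semidefiniteness of its full covariance matrix, or
determinism of the encoder. The best bound that $k$-local proofs can give
is the length of the shortest $k$-local code.

\medskip
Kerenidis and de Wolf~\cite{KdW} proved by a quantum argument that $2$-probe
smooth codes with constant $c$ and $\epsilon$ have length $2^{\Omega(n)}$.
Jain~\cite{Jain} proved $m\ge2^{n/(320c^2)-1}$ for $\epsilon\le c^2/(8n^2)$
using only Shannon entropy, and proposed extending the technique to constant
error and to three probes. His proof is $3$-local. Later Ben-Aroya, Regev
and de Wolf~\cite{BRW} replaced the quantum argument by a matrix inequality,
and Alrabiah, Guruswami, Kothari and Manohar~\cite{AGKM} obtained
$m\ge n^3/\mathrm{polylog}\,n$ for three probes by spectral methods. These
proofs do not show how far local reasoning can go. The spanoids of Dvir,
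Gopi, Gu and Wigderson~\cite{DGGW} give a barrier to a different class of
arguments, under which the exponential bound for two queries survives.

For $t\ge1$ put $\Lambda(n,t)=s\log(2n/s)$, where $s=\min\{t,n\}$. Our first
result is a lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that for $k\ge3$,
$0<\epsilon\le1/3$, $c\ge2$ and $n\ge C_0c$, every $k$-local
$(2,c,\epsilon)$ smooth code has
\[
\log m=\Omega\big(\Lambda(n/c,\ \epsilon^{-1}\log k)\big).
\]
\end{theorem}

With $k=3$ this relaxes Jain's condition on the error to $\epsilon\le c/n$
and raises his exponent to $\Omega(n/c)$. Our main result gives codes that
match it.

\begin{theorem}\label{thm:upper}
For $n\ge2$, $k\ge3$ and $0<\epsilon\le1/3$, each of the following bounds
is attained by a $k$-local $(2,2,\epsilon)$ smooth code:
\begin{enumerate}
\item $\log m=O(\epsilon^{-1}\log k\cdot\log n)$;
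\item $\log m=O\big(\Lambda(n,\ \epsilon^{-2}\log(k/\epsilon))\big)$;
\item $\log m=O\big(\Lambda(n,\ k/\epsilon)\big)$.
\end{enumerate}
\end{theorem}

The implied constants in both theorems are absolute. Hence, for fixed
$c\ge2$, the shortest code has
$\log m=\Theta(\Lambda(n,\epsilon^{-1}\log k))$ in three regimes: when
$\epsilon^{-1}\log k\le n^{1-\delta}$ for a fixed $\delta>0$, when $\epsilon$
is fixed, and when $k$ is fixed. Elsewhere our bounds on $\log m$ differ by
a factor $O(\log n)$. In particular, at constant error a proof of Jain's
kind gives only a polynomial bound, and a $\mathrm{poly}(n)$-local proof
gives only $n^{O(\log n)}$.

For three probes the limitation appears already at zero error.

\begin{theorem}\label{thm:three}
For $n\ge2$ and $k\ge3$ there is a $k$-local $(3,3,0)$ smooth code with
$m=O(kn^2\log n)$. Conversely, there is an absolute constant $C_1$ such
that, for fixed $k\ge3$ and $c$, every $k$-local $(3,c,1/3)$ smooth code has
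$m=\Omega(n^{2-C_1/\log k})$.
\end{theorem}

Local families are the solutions of the Sherali--Adams hierarchy. Chiesa,
Manohar and Shinkar~\cite{CMS} studied them, as non-signaling functions, in
the testing of codes. The work closest to ours concerns this hierarchy on
Max-Cut. Charikar, Makarychev and Makarychev~\cite{CMM} construct local
families on sparse random graphs by Gaussian rounding. Part 2 of
Theorem~\ref{thm:upper} applies their method to quotients of the cube.
Gaussian rounding costs $\epsilon^{-2}$, so Parts 1 and 3 need other
constructions. O'Donnell and Schramm~\cite{OS} and Hopkins, Schramm and
Trevisan~\cite{HST} showed that local correlations propagate along random
walks. We combine their argument with Parseval's identity over the message.
The code in Theorem~\ref{thm:three} adapts the construction of
Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}, and the converse uses the
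heavy-pair decomposition and Cauchy--Schwarz step found in~\cite{AGKM}.

\section{Preliminaries}
Logarithms are to base $2$. We write $x^T=\prod_{i\in T}x_i$ and identify
words of $\F_2^n$ with their supports. The message $X$ is uniform in
$\{\pm1\}^n$. For $f:\{\pm1\}^n\to[-1,1]$ and $\hat f(T)=\E[f(X)X^T]$,
Parseval's identity gives $\sum_T\hat f(T)^2\le1$.

An expectation involving at most $k$ randomly chosen positions is taken by
first drawing $X$ and the positions, and then drawing their values from the
local distribution. For $W,W'\in\{\pm1\}$ we have
\begin{equation}\label{eq:triangle}
1-WW'\le(1-W)+(1-W').
\end{equation}
Let $W_1,\dots,W_r$, $r\ge2$, be exchangeable $\pm1$ variables of mean $a$.
Expanding $a^2\le\E(\frac1r\sum_jW_j)^2$ gives
\begin{equation}\label{eq:star}
\E[W_1W_2]\ge a^2-\frac1{r-1}.
\end{equation}

The {\em cycle rank} $\beta(H)$ of an edge set $H$ is its number of edges,
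minus its number of vertices, plus its number of components. We use the
estimates $\log\sum_{j\le t}\binom nj=O(\Lambda(n,t))$ and
$\Lambda(n,Ct)\le C\Lambda(n,t)$ for $C\ge1$. Two jointly Gaussian standard
variables with correlation $\theta$ have different signs with probability
$(\arccos\theta)/\pi$.

\section{Proof of Theorem~\ref{thm:lower}}
The following lemma says that a local family is large if it passes parity
tests in which no message bit dominates at any position. We will use it
again for three probes.

\begin{lemma}\label{lem:walk}
For every $0<\alpha<1$ there is $C\ge1$ with the following property. For
each message let $(Z_v)_{v\in V}$ be a $k$-local family, with $k\ge3$ and
$|V|=N$. Let $(u,v,\chi)$ be a random {\em test}, independent of $X$, where
$u,v\in V$ may be equal, $\chi(x)=\pm x^I$, and $|I|$ is always $1$ or
always $2$. Suppose that $0<\eta\le1-\alpha$,
\[
\E[\chi(X)Z_uZ_v]\ge1-\eta,\qquad\text{and}\qquad
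\Pr[w\in\{u,v\},\ i\in I]\le p/N\quad\text{for all }w,i.
\]
Then $\log N\ge\frac tC\log\frac1{Ctp}$ for every integer
$1\le t\le(\log k)/\eta$.
\end{lemma}

\begin{proof}
Swap $u$ and $v$ with probability $1/2$. While the remaining tests at some
vertex have positive mass less than $\alpha/(2N)$, discard them. At most
$\alpha/2$ of the mass is lost. Condition on the rest. The tests now define
a stationary reversible walk $v_0,v_1,\dots$, whose next step is a test
conditioned on its first endpoint being the current vertex. From any vertex
the next step involves a given index $i$ with probability at most
$4p/\alpha$.

Let $\chi_1,\chi_2,\dots$ be the labels of the steps and put
$a_d=\E[\chi_1(X)\cdots\chi_d(X)Z_{v_0}Z_{v_d}]$. We bound $a_d$ from both
sides.

\smallskip\noindent{\bf Lower bound.}
We have $1-a_1\le\eta/(1-\alpha/2)$. Applying (\ref{eq:triangle}) at
$v_0,v_d,v_{d+1}$ gives $1-a_{d+1}\le(1-a_d)+(1-a_1)$. So for
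$t_0=\min\{t,\lfloor(1-\alpha)/\eta\rfloor\}$ we get $a_{t_0}\ge\alpha/2$.

Now run $k-1$ independent $d$-step walks from the same $v_0$. Their start
and ends are at most $k$ vertices, and any two of the walks form a
stationary $2d$-step walk. By (\ref{eq:star}), $a_{2d}\ge a_d^2-1/(k-2)$.

Let $h$ be the largest power of two such that $t_0h\le t$ and either $h=1$
or $(4/\alpha)^h\le k$. If $h>1$ then $1/(k-2)\le2(\alpha/4)^h$. Induction
over the powers of two therefore gives $a_{t_0h}\ge2(\alpha/4)^h$. Fix
$d=t_0h$, so that $a_d\ge(\alpha/4)^d$. By maximality of $h$, either $d>t/2$,
or both $t_0\ge(1-\alpha)/(2\eta)$ and $2h>\log k/\log(4/\alpha)$. In each
case $d=\Omega_\alpha(t)$.

\smallskip\noindent{\bf Upper bound.}
Write $\chi_1\cdots\chi_d=\pm x^{\mathbf T}$. Fix $v_0$ and a set $T$ with
$|T|\le2d$. Call a step {\em fresh} if none of its indices lies in $T$ or
appears in an earlier step. Given the past, a step fails to be fresh with
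probability at most $16dp/\alpha$.

If $\mathbf T=T$, each index of a fresh step must reappear in a later step,
which is not fresh. Fresh steps have disjoint index sets, and all steps have
equally many indices. So at least $d/2$ steps are not fresh, and
\[
\Pr[\mathbf T=T\mid v_0]\le2^d(16dp/\alpha)^{d/2}=(64dp/\alpha)^{d/2}.
\]
Let $f_{uv}(x)=\E[Z_uZ_v\mid X=x]$. By Cauchy--Schwarz and Parseval,
\[
a_d\le\E_{v_0}\sum_{v,T}\Pr[v_d=v,\mathbf T=T\mid v_0]\,|\hat f_{v_0v}(T)|
\le\Big(N(64dp/\alpha)^{d/2}\Big)^{1/2}.
\]

Together the two bounds give $N\ge(C'dp)^{-d/2}$, with $C'$ depending only
on $\alpha$. The lemma is trivial if $Ctp\ge1$. Otherwise it follows from
$\Omega_\alpha(t)\le d\le t$.
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:lower}]}
Add uniformly random dummy probes, so that the decoder always names two
positions $u,v$. A position is now named with probability at most $2c/m$.
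Choose $i$ uniformly and draw the decoder's coins. Call the outcome a
{\em run}. It computes a Boolean function $\phi(Y_u,Y_v)$. For a fixed run
put $r=\E[X_i\phi(Y_u,Y_v)]$ and $z=|\E[X_iY_uY_v]|$. The mean of $1-r$ over
runs is at most $2\epsilon$.

By Parseval, each $j$ has at most $100$ indices $i$ with
$|\E[X_iY_j]|>1/10$. Discard the runs that contain such a pair $(i,j)$.
Their probability is at most $200c/n\le1/10$. In a remaining run there are
three cases. If $\phi=\pm Y_uY_v$, then $r\le z$. If $\phi$ depends on at
most one argument, then $r\le1/10$. Otherwise all four Fourier coefficients
of $\phi$ are $\pm1/2$, and $r\le1/10+z/2$. In every case
$1-z\le\frac{10}9(1-r)$.

Turn each remaining run into the test $(u,v,\pm x_i)$, with the sign that
makes its correlation $z$. Lemma~\ref{lem:walk} applies with
$\eta=5\epsilon/2\ge(10/9)^2\cdot2\epsilon$, $\alpha=1/6$, $N=m$ and
$p=3c/n$. Take
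\[
t=\Big\lfloor\min\Big\{\frac{2\log k}{5\epsilon},\
\frac n{36C^2c}\Big\}\Big\rfloor,\qquad
s=\min\Big\{\frac{\log k}\epsilon,\ \frac nc\Big\}.
\]
For $C_0$ large, $t\ge1$ and $\Omega(s)\le t\le s$. Moreover
$1/(Ctp)\ge2\sqrt{n/(ct)}$. Hence $\log m=\Omega(s\log(2n/(cs)))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
In all three codes, index $i$ has a perfect matching $M_i$ on the positions.
The decoder picks a uniform edge $uv$ of $M_i$ and outputs $Y_uY_v$, so
$c=2$. The task is to construct local distributions that are exactly
consistent.

\subsection{Sparse graphs}
Put
\[
\rho=1-2\epsilon,\quad \ell=\lceil12\epsilon^{-1}\log k\rceil,\quad
L=5\ell,\quad g=9L,\quad K=6Lk.
\]
Then $\epsilon\ell\ge16$ and $e^{\epsilon\ell}\ge k^{17}$. Call a graph
{\em sparse} if $\beta(H)\le|H|/g$ for every set $H$ of at most $K$ edges.
A sparse graph has girth at least $g$. This is our main lemma.

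\begin{lemma}\label{lem:main}
Let $G$ be a sparse graph with a sign $s_e$ on each edge. There is a
$k$-local family on its vertices with $\Pr[Y_uY_v=s_e]=1-\epsilon$ for every
edge $e=uv$.
\end{lemma}

For an assignment $y$ put $\nu_e=s_ey_uy_v$. On a tree, the density
$\prod_e(1+\rho\nu_e)$ would prove the lemma. On the subgraphs of $G$ these
densities are slightly inconsistent, because averaging out a path with $d$
edges leaves a correlation $\pm\rho^d$ between its ends. We add signed terms
that cancel this correlation exactly, and then show that they are too small
to make a probability negative.

\medskip\noindent{\bf The subgraph attached to a set.}
Reducing sparse graphs along long paths is a standard
device~\cite{ABLT,CMM}. A {\em thread} of an edge set $H$ is a path of $L$
edges whose interior vertices have degree two in $H$. Call $H$
{\em $S$-tight} if all its leaves lie in $S$ and every thread has an
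interior vertex in $S$.

\begin{claim}\label{claim:closure}
For $|S|\le k$ there is an $S$-tight set $H_S$ of at most $3L|S|$ edges that
contains every $S$-tight set of at most $K$ edges. It can be cut into at
most $15k$ paths, called {\em segments}, each with at most $\ell$ edges and
with all interior vertices of degree two and outside $S$. If
$S\subseteq S'$ and $|S'|\le k$, then $H_{S'}$ reduces to $H_S$ by repeatedly
deleting a leaf outside $S$ or a thread whose interior avoids $S$.
\end{claim}

\begin{proof}
Let $H$ be $S$-tight with $|H|\le K$. Cut it at those of its vertices that
lie in $S$ or have degree at least three, and let $v$ be their number. By
tightness and girth, the $b$ pieces are paths with fewer than $L$ edges.
Counting degrees gives $2b\ge3v-2|S|$, and $b-v\le\beta(H)$. Thus
$b\le3\beta(H)+2|S|$, and
\[
|H|\le Lb\le|H|/3+2L|S|.
\]
So $|H|\le3L|S|\le K/2$, $\beta(H)\le|S|/3$ and $b\le3k$. Each piece splits
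into at most five segments.

Suppose an edge set has a leaf outside $S$, or a thread whose interior
avoids $S$. Then no $S$-tight subset contains the leaf edge or any edge of
the thread. Indeed, a tight subset containing one edge of the thread would
have to contain all of them. It follows that a union of tight sets is tight.
By the size bound, the tight sets with at most $K$ edges are closed under
union. Let $H_S$ be the largest one.

Since $H_S$ is also $S'$-tight, $H_S\subseteq H_{S'}$. The deletions never
remove an edge of $H_S$, and they stop only at an $S$-tight set. That set
must be $H_S$.
\end{proof}

\noindent{\bf The cancelling coefficients.}
Define
\[
\psi(z)=\ell^{-2}z^{\ell+1}(1+z+\dots+z^{\ell-1})^2,\qquad
Q(z)=\frac{1-\psi(z)}{1-z}=\sum_{d<3\ell}Q_dz^d.
\]
The coefficients of $\psi$ form a probability distribution, so $Q$ is a
polynomial, and $Q_0=Q_1=1$. Let $A$ be the shift
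$\mathbf e_d\mapsto\mathbf e_{d+1}$ on the real space with basis
$\mathbf e_0,\dots,\mathbf e_{3\ell-1}$, where $A\mathbf e_{3\ell-1}=0$.
Thus $A^{3\ell}=0$. Let $\mathbf q$ be the row vector
$(Q_0,\dots,Q_{3\ell-1})$ and let $B=\mathbf e_0\mathbf q$. For $d\ge1$ set
\[
\gamma_d=\mathbf qA\big((1-B)A\big)^{d-1}\mathbf e_0,\qquad
\gamma_d^\circ=\tr\big[((1-B)A)^d\big].
\]

\begin{claim}\label{claim:coeff}
We have $\gamma_1=1$, and $\gamma_d=0$ for $2\le d\le\ell$. If $d>\ell$ and
$j=\lceil d/\ell\rceil$, then $|\gamma_d|\le j/\ell^2$ and
$|\gamma_d^\circ|\le j^2$.
\end{claim}

\begin{proof}
Insert $1=B+(1-B)$ between consecutive factors $A$ in
$Q_d=\mathbf qA^d\mathbf e_0$. This gives $Q=1/(1-\sum_d\gamma_dz^d)$, and
hence
\[
\sum_d\gamma_dz^d=z-(1-z)\sum_{r\ge1}\psi^r.
\]
As $A$ is nilpotent, the determinant formula for a rank-one update gives
$\det(1-z(1-B)A)=1+z\mathbf qA(1-zA)^{-1}\mathbf e_0=Q(z)$. Taking
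logarithms,
\[
\gamma_d^\circ=-1+d\sum_{r\ge1}\frac{[z^d]\psi^r}r.
\]
The coefficients of $\psi$ are at most $1/\ell$, and those of $(1-z)\psi$
are at most $1/\ell^2$ in absolute value. Multiplication by $\psi$ preserves
both bounds. Only the terms with $r(\ell+1)\le d$ contribute in degree $d$.
\end{proof}

\noindent{\bf The densities.}
A {\em pairing} of $H$ chooses, at each vertex, a partial matching of the
edges of $H$ at that vertex. Following matched edges splits $H$ into open and
closed trails. A trail $P$ with $d$ edges has weight $\gamma(P)=\gamma_d$ if
it is open and $\gamma(P)=\gamma_d^\circ$ if it is closed. It is
{\em trivial} if $d=1$.

Take a uniformly random linear order on the edges of $G$. An edge of a
nontrivial trail is {\em marked} if it is an end edge of the trail, or if it
is the smallest among some $\ell$ consecutive edges of the trail. (Selecting
window minima is the winnowing rule of~\cite{SWA}.) Put
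\[
\phi_e=\begin{cases}
1+\rho\nu_e&\text{if $e$ forms a trivial trail},\\
\rho\nu_e&\text{if $e$ is marked},\\
\rho+\rho\nu_e&\text{otherwise},
\end{cases}
\qquad
p_H(y)=\E_{\rm order}\sum_{\rm pairings}\ \prod_P\gamma(P)\prod_{e\in H}\phi_e.
\]
The empty pairing contributes $\prod_e(1+\rho\nu_e)$. The next claim gives
exact consistency.

\begin{claim}\label{claim:cancel}
Averaging $p_H$ over the value of a leaf with edge $e$ gives
$p_{H\setminus\{e\}}$. Averaging it over the interior of a thread $R$ gives
$p_{H\setminus R}$.
\end{claim}

\begin{proof}
Fix the order. A leaf edge either forms a trivial trail or is marked. Its
factor averages to $1$ in the first case and to $0$ in the second. This
proves the first statement.

Let $R$ have vertices $v_0,\dots,v_L$. For a given pairing write
$\phi_e=\alpha_e+\rho\nu_e$. The average of $\prod_{e\in R}\phi_e$ over the
interior of $R$ is
\begin{equation}\label{eq:twoterms}
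\prod_{e\in R}\alpha_e+\rho^L\prod_{e\in R}\nu_e,
\end{equation}
where the last product depends only on $y_{v_0}$ and $y_{v_L}$. A nontrivial
trail that uses an edge of $R$ either has an end edge in $R$ or runs through
all of $R$. Either way $R$ contains a marked edge. So the first term of
(\ref{eq:twoterms}) survives only if every edge of $R$ forms a trivial trail.
These pairings contribute exactly $p_{H\setminus R}$.

The second term is the same for all pairings, and we show that its total
coefficient is zero. Fix the pairing at all vertices except
$v_\ell,\dots,v_{4\ell}$. At each of these {\em free} vertices, the two edges
may be matched or not. These choices do not affect $\phi_e$ for $e\notin R$,
because a window of $\ell$ edges containing $e$ cannot pass through a free
vertex.

Let $P$ be the trail through $R$ when all free vertices are matched at, and
let $d$ be its length. Every other choice cuts $P$ at some free vertices.
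The product of the weights of the resulting trails is
\[
\mathbf qAZ_1A\cdots Z_{d-1}A\mathbf e_0\quad\text{if $P$ is open},\qquad
\tr(Z_1A\cdots Z_dA)\quad\text{if $P$ is closed},
\]
where $Z_i=B$ at a cut and $Z_i=1-B$ elsewhere. Summing over the choices
replaces $3\ell+1$ consecutive matrices $Z_i$ by the identity. The sum is
zero because $A^{3\ell}=0$.
\end{proof}

For positivity we first show that marks are rare.

\begin{claim}\label{claim:marks}
Let $U$ be a set of edges of a nontrivial trail, none of them an end edge.
All edges of $U$ are marked with probability at most $(2\epsilon)^{|U|}$.
\end{claim}

\begin{proof}
Let $a=|U|\ge1$ and $h=\lceil\ell/2\rceil$. A marked $e\in U$ is the smallest
edge of an interval $W_e$ of $h$ consecutive edges that has $e$ at one end.
There are at most $2^a$ choices of these intervals.

Form a binary tree on $U$. Its root is the smallest member, and its subtrees
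are built recursively from the members on either side of the root. A closed
trail is first cut open at the root. There are at most $a4^a\le8^a$ trees.

Fix intervals and a tree that can occur together. Let $W_e^*$ be the union
of the intervals of $e$ and its descendants. Then $e$ must be the smallest
edge of $W_e^*$. No interval $W_f$ contains a proper ancestor of $f$, so the
sets $W_e^*$ of incomparable nodes are disjoint. Expose the minima of these
sets from the root downwards. Each exposure leaves the relative order of the
other edges of the set uniform. So the probability is at most
$\prod_e1/|W_e^*|\le h^{-a}$. The total is at most
$(16/h)^a\le(32/\ell)^a\le(2\epsilon)^a$.
\end{proof}

\begin{claim}\label{claim:positive}
For $|S|\le k$, the average of $p_{H_S}$ over the vertices outside $S$ is
nonnegative.
\end{claim}

\begin{proof}
Let $P$ be a nontrivial trail, and let $P^\circ$ be its set of non-end edges.
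Fix $y$ and put $U=\{e\in P^\circ:\nu_e=-1\}$. The product
$\prod_{e\in P}\phi_e$ vanishes unless all of $U$ is marked. We have
$1-\rho=2\epsilon$, $1+\rho=2(1-\epsilon)$ and
$\rho/(1-\epsilon)\le e^{-\epsilon}$. So Claim~\ref{claim:marks} gives
\begin{equation}\label{eq:trail}
\E_{\rm order}\Big|\prod_{e\in P}\phi_e\Big|
\le\rho^{|P|}(2\epsilon)^{|U|}2^{|P^\circ\setminus U|}
\le e^{-\epsilon|P|}\prod_{e\in P^\circ}(1+\rho\nu_e).
\end{equation}
The marks on edge-disjoint trails are independent, so these bounds multiply
over the trails of a pairing.

Now fix the values at the endpoints of all segments and average over their
interiors. It suffices to show that this average of $p_{H_S}$ is positive.
The empty pairing contributes
\[
Z=\prod_\sigma\Big(1+\rho^{|\sigma|}\prod_{e\in\sigma}\nu_e\Big)>0,
\]
where $\sigma$ ranges over the segments. If one or more factors
$1+\rho\nu_e$ of a segment are omitted, the product of the others averages to
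$1$. For $e\in\sigma$ put $\lambda_e=1/(1-\rho^{|\sigma|})\ge1$. By
(\ref{eq:trail}), a pairing contributes at most $Z\prod_Pw(P)$ in absolute
value, where $P$ ranges over its nontrivial trails and
\[
w(P)=|\gamma(P)|\,e^{-\epsilon|P|}\prod_{e\text{ an end edge of }P}\lambda_e.
\]
A pairing is determined by its nontrivial trails. So the nonempty pairings
contribute at most $Z(e^\Xi-1)$ in absolute value, where $\Xi=\sum_Pw(P)$ is
taken over all nontrivial trails of $H_S$. We show that $\Xi\le1/2$.

Only trails with $d>\ell$ edges have nonzero weight. Let
$j=\lceil d/\ell\rceil\ge2$, so that $d\ge j\ell/2$. Orient an open trail and
record the directed segments containing its edges numbered
$1,\ell+1,\dots,(j-1)\ell+1,d$. There are at most $(30k)^{j+1}$ records. From
the start of one recorded segment to the end of the next there is a
non-backtracking walk of length at most $3\ell$. It is unique, since the
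girth exceeds $6\ell$. So the record and the two end edges determine the
trail. The sum over the choice of an end edge in its segment is
\[
\sum_{e\in\sigma}\lambda_e
\le\frac{|\sigma|}{1-e^{-2\epsilon|\sigma|}}
\le|\sigma|+\frac1{2\epsilon}\le2\ell.
\]
In the same way, a closed trail is determined by a record of $j$ directed
segments. By Claim~\ref{claim:coeff} and $k\ge3$,
\[
\Xi\le\sum_{j\ge2}\Big((30k)^{j+1}(2\ell)^2\frac j{\ell^2}
+(30k)^jj^2\Big)k^{-17j/2}
\le\sum_{j\ge2}\big(5\cdot30^{3/2}k^{-7}\big)^j\le\frac12.
\]
Hence the average is at least $Z(2-\sqrt e)>0$.
\end{proof}

\begin{proof} {\bf[Lemma~\ref{lem:main}]}
Let $\mu_S$ be $2^{-|S|}$ times the average of $p_{H_S}$ over the vertices
outside $S$. These functions are nonnegative by Claim~\ref{claim:positive}
and consistent by Claims~\ref{claim:closure} and~\ref{claim:cancel}. They
have total mass one, since $H_\emptyset$ is empty. If $S=\{u,v\}$ for an edge
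$e=uv$, then $|H_S|\le6L<g$. So $H_S$ is a forest that contains $e$ and has
all its leaves in $S$. Thus $H_S=\{e\}$ and $\mu_S=(1+\rho\nu_e)/4$.
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:upper}, Part 1]}
Use the parameters above with $\epsilon/2$ in place of $\epsilon$. Let
$m=4K(8n)^g$, so that $\log m=O(\epsilon^{-1}\log k\log n)$. Choose
independent uniform perfect matchings $M_1,\dots,M_n$ on $[m]$, and view
their union as a multigraph.

Call a connected set of $t\le K$ edges {\em bad} if its cycle rank $\beta$
exceeds $t/g$. It has $v=t-\beta+1\le t$ vertices. For given $t$ and $\beta$,
the expected number of bad sets is at most
\[
\binom mv\binom{n\binom v2}t\Big(\frac2m\Big)^t
\le\Big(\frac{em}v\Big)^v\Big(\frac{env}m\Big)^t
\le(8n)^t(K/m)^{\beta-1}.
\]
Summing over $\beta\ge1$ and $t<g\beta$ gives at most $2(8n)^g=m/(2K)$. Fix
matchings with at most this many bad sets, and delete one edge from each bad
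set. The remaining graph is sparse, because cycle rank is additive over
components. Each matching has lost at most a fraction $1/K\le\epsilon/2$ of
its edges.

For a message $x$, give the remaining edges of $M_i$ the sign $x_i$ and apply
Lemma~\ref{lem:main}. The decoder errs with probability at most
$\epsilon/2+\epsilon/2$.
\end{proof}

\subsection{Quotients of the cube}
Let $\ell\ge1$ now be a new integer parameter. Take a maximal linear code
$D\subseteq\F_2^n$ with no nonzero word of weight at most $2\ell$. The
positions are the cosets of $D$. By maximality each coset contains a word of
weight at most $2\ell$, so $\log m=O(\Lambda(n,\ell))$. The matching $M_i$
joins $u$ to $u+\{i\}$. Let $w_{uv}$ be a fixed word of least weight in the
coset $u+v$. A coset contains at most one word of weight at most $\ell$.

\medskip
\begin{proof} {\bf[Theorem~\ref{thm:upper}, Part 2]}
Put $\delta=\epsilon^2$ and $\ell=\lceil\delta^{-1}\ln(k^4/\delta)\rceil$.
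Let $I\subseteq[n]$ contain each index independently with probability
$\delta$. Write $u\sim v$ if $|w_{uv}|\le\ell$ and $w_{uv}\cap I=\emptyset$.
Let $A_I$ be the matrix with entry $x^{w_{uv}}$ if $u\sim v$ and $0$
otherwise. Put $\Gamma=\delta\,\mathrm{Id}+(1-\delta)\E A_I$.

Fix $S$ with $|S|\le k$. If $u\sim v\sim v'$, then $w_{uv}+w_{vv'}$ avoids
$I$. Except with probability $k^3e^{-\delta\ell}$, every such word arising in
$S$ has weight at most $\ell$, and therefore equals $w_{uv'}$. In that case
$\sim$ is an equivalence relation on $S$, and the restriction of $A_I$ to $S$
consists of positive semidefinite blocks of rank one. In any case this
restriction has norm at most $k$. Since $k^4e^{-\delta\ell}\le\delta$, the
restriction of $\Gamma$ to $S$ is positive semidefinite.

Let $Y_S$ be the signs of a centered Gaussian vector with this covariance.
These distributions are consistent. For $uv\in M_i$ we have
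$\Gamma_{uv}=(1-\delta)^2x_i$, and
$(1-\delta)^2\ge1-2\epsilon^2\ge\cos\pi\epsilon$. So the error is at most
$\epsilon$.
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:upper}, Part 3]}
Put $\ell=\lceil2k/\epsilon\rceil$ and $f(t)=\max\{0,1-t/\ell\}^k$. For a
nonempty set $T$ of positions, let $F(T)=f(d)$, where $d$ is the least
dimension of a subcube of $\F_2^n$ that meets every coset in $T$. By
uniqueness of short words, $F(T)=f(|\bigcup_{v\in T}w_{uv}|)$ for every
$u\in T$. For $\emptyset\ne T\subseteq S$ and $|S|\le k$ define
\[
\lambda_S(T)=\sum_{T\subseteq U\subseteq S}(-1)^{|U\setminus T|}F(U).
\]

We check that $\lambda_S(T)\ge0$. Fix $u\in T$ and let $j=|S\setminus T|<k$.
Put
\[
h(\theta)=\sum_{i=1}^n\Big(1-\prod_{v\in S:\,i\in w_{uv}}(1-\theta_v)\Big),
\qquad\text{with }\theta_v=1\text{ for }v\in T.
\]
Then $\lambda_S(T)$ is $(-1)^j$ times the integral over $[0,1]^j$ of the
mixed derivative of $f(h(\theta))$ in the other $j$ variables. The function
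$f$ has $k-1$ continuous derivatives, and $(-1)^rf^{(r)}\ge0$. A mixed
derivative of $h$ of order $r\ge1$ is zero or has sign $(-1)^{r-1}$. So every
nonzero term of the chain rule has sign $(-1)^j$, as required.

M\"obius inversion gives $\sum_{U\subseteq T\subseteq S}\lambda_S(T)=F(U)$
for nonempty $U\subseteq S$. Hence, for $S\subseteq S'$, the map
$T\mapsto T\cap S$ sends $\lambda_{S'}$ to $\lambda_S$ once empty
intersections are ignored. Also $\lambda_S(T)>0$ implies $F(T)>0$. For such
$T$ we have $w_{uv}+w_{vv'}=w_{uv'}$ throughout $T$. So exactly two
assignments on $T$ satisfy all the equations $y_uy_v=x^{w_{uv}}$.

We finish by first-arrival sampling, as in~\cite{KlT}. Let each
$T\subseteq S$ arrive as an independent Poisson process of rate
$\lambda_S(T)$. Each arrival carries one of its two assignments, chosen
uniformly. Let $Y_v$ be the value given to $v$ by the first arrival that
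contains it. These distributions are consistent by the previous paragraph.
If $S$ is an edge of $M_i$, the first arrival contains both ends with
probability $f(1)/(2-f(1))\ge1-2k/\ell\ge1-\epsilon$, and then the decoder is
correct.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}
\begin{proof} {\bf[The construction]}
Put $\delta=1/\lceil2\log n\rceil$ and $r=2k/\delta$. Let $m=3C_2rn^2$ for a
large integer constant $C_2$. For each $i$ choose an independent uniform
partition of $[m]$ into triples, and label these triples by $i$. The decoder
outputs the product of the bits in a uniform triple with label $i$.

For a set $F$ of labelled triples, let $\partial F$ be the set of points
covered an odd number of times. If $|F|=t\le r$ and $|\partial F|<\delta t$,
then $F$ lies within $v=\lfloor(3+\delta)t/2\rfloor$ points. The expected
number of such sets is at most
\[
\binom mv\binom{n\binom v3}t\Big(\frac{O(1)}{m^2}\Big)^t
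\le\Big(O(n)\,(t/m)^{(1-\delta)/2}\Big)^t\le4^{-t}.
\]
So we can fix the partitions to satisfy $|\partial F|\ge\delta|F|$ whenever
$|F|\le r$.

For $|S|\le k$ consider the sets $F$ with $|F|\le r/2$ and
$\partial F\subseteq S$. The symmetric difference of two of them has size at
most $r$, and hence at most $k/\delta=r/2$. They therefore form a vector
space over $\F_2$, on which $\partial$ is injective. Let $x(F)$ be the
product of $x_i$ over the labels of the triples in $F$. The equations
$y^{\partial F}=x(F)$, for $F$ in this space, are thus solvable. Let $Y_S$ be
a uniform solution.

For $T\subseteq S$, the mean of $Y^T$ is $x(F)$ if $T=\partial F$ for some
$F$ with $|F|\le r/2$, and is zero otherwise. This does not depend on $S$, so
the distributions are consistent. Taking $F$ to be a single triple shows that
the decoder never errs.
\end{proof}

\begin{proof} {\bf[The lower bound]}
By choosing $C_1$ large, we may assume that $k$ exceeds any given absolute
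constant. Let $n\to\infty$ and assume $m\le n^2$. Implied constants may
depend on $k$ and $c$.

Products of at most two code bits form a $\lfloor k/2\rfloor$-local family.
We will apply Lemma~\ref{lem:walk} to $N\le n^4$ such products, with
$\alpha=1/4000$, $\eta=1-\alpha$ and $t=\lfloor\log\lfloor k/2\rfloor\rfloor$.
It gives $1/p\le Ct\,n^{4C/t}$. So, with $\Delta=n^{5C/t}\le n$, tests of
correlation at least $\alpha$ must satisfy
\begin{equation}\label{eq:p}
p\Delta\to\infty.
\end{equation}

The Fourier coefficients of a Boolean function of three bits have absolute
sum less than $3$. Replace each run of the decoder, for uniform $i$, by the
signed parity $\pm Y^R$ of probed bits that correlates best with $X_i$. These
correlations are nonnegative, and their mean is at least $1/9$. A run has a
given index and a given position in $R$ with probability at most $c/(nm)$.
By Parseval and Cauchy--Schwarz, the runs with $|R|\le1$ contribute at most
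$c/\sqrt n$ to the mean.

Call a pair of positions {\em heavy} if it lies in $R$ with probability at
least $\Delta/(nm)$. There are at most $3nm/\Delta$ heavy pairs. Suppose that
the runs in which $|R|=2$ or $R$ contains a heavy pair contribute at least
$1/20$. Condition on them. Each is a test on two variables from the family of
single bits and products over heavy pairs. This family has $N\le4nm/\Delta$
members, so $p=O(1/\Delta)$, contrary to (\ref{eq:p}).

So the runs with $|R|=3$ and no heavy pair contribute at least $1/20$. Write
their positions in increasing order as $(j,a,b)$. Discard the runs whose
value of $j$ occurs in this way with probability less than $1/(40m)$. The
rest contribute at least $1/40$, and we condition on them. Given $j$, each
value of $a$ or of $b$ has probability at most $40\Delta/n$, and each index
has probability at most $40c/n$.

Draw $j$, and then draw $\lfloor(k-1)/2\rfloor$ independent runs with this
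$j$. They involve at most $k$ positions. By (\ref{eq:star}), two of them
satisfy
\[
\E\big[\pm X_iX_{i'}(Y_aY_{a'})(Y_bY_{b'})\big]\ge\frac1{3200},
\]
where the sign is the product of their signs. Condition on $i\ne i'$, which
fails with probability $O(1/n)$. We obtain tests of correlation at least
$\alpha$ on the $N=m^2$ products indexed by ordered pairs. A given ordered
pair and a given index occur together with probability
$O(\frac1{nm}\cdot\frac\Delta n)$. So $p=O(\Delta m/n^2)$, and (\ref{eq:p})
gives $m\ge n^2/\Delta^2=n^{2-10C/t}$ for large $n$.
\end{proof}

\section{Conclusion}
Neither extension that Jain proposed can be obtained at the strength now
known by looking at a bounded number of code bits at a time. For two probes,
such proofs give an exponential bound up to error $O(1/n)$ and no further.
For three probes, they approach the nearly quadratic bound of~\cite{KdW} and
cannot reach the nearly cubic bound of~\cite{AGKM}.

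One range remains open for two probes. When $k\to\infty$, $\epsilon\to0$ and
$\epsilon^{-1}\log k=n^{1-o(1)}$ all hold together, we have determined
$\log m$ only up to a factor $O(\log n)$.

\end{document}
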